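# A Short Proof of the Convergence Bound for Knowledge Enhanced Machine Learning Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Knowledge Enhanced Machine Learning Pipeline (KEMLP) of Gürel et al. (2021) combines a classifier with auxiliary models through logical rules. Its main theorem is an exponential bound on the error over a mixture of benign and adversarial inputs, originally derived through a long analysis of the optimal weights. We give a short proof that never examines these weights. We compare KEMLP with one explicit weighted vote and apply Hoeffding's inequality to that vote.

The original proof uses a sign condition on the margins that the printed statement omits, and we show that the statement is false without it. Under that condition we obtain exactly the published bound, with all its constants. We also obtain a valid bound when the condition fails.

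## 1. Introduction

A road sign classifier can be checked against a shape detector and a text reader, and an attack that fools the first may leave the other two intact. KEMLP turns such checks into a weighted vote. Theorem 1 of Gürel et al. (2021) bounds the error of the optimal vote by

$$\mathbb E\big[\exp(-2\mu_{y,\mathcal D}^2/v^2)\big],$$

where the margin $\mu_{y,\mathcal D}$ and the variance proxy $v^2$ are explicit functions of the models' error rates.

The difficulty is that the models are independent only given both the label $y$ and the hidden distribution $\mathcal D$. KEMLP does not see $\mathcal D$, so its optimal decision involves a ratio of mixtures. The original proof expands this ratio by the chain rule. It then bounds the resulting weights and biases for three types of models, reassembles them for each label, and invokes a martingale inequality.

*Does one need to know the optimal vote in order to bound its error?* One does not, because it is at least as accurate as any other vote. It is therefore enough to exhibit a vote whose squared weights sum to $v^2$ and whose expected margin is at least $\mu_{y,\mathcal D}$. A naive Bayes vote built from extreme error rates has both properties.

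**Technical Contributions.**

- We prove the convergence bound by this comparison, with no chain rule, no estimates of optimal parameters, and no martingales.
- We correct the sign hypothesis and show by two examples that a correction is necessary. Our proof also justifies the published value of $v^2$, for which the original argument has a gap.
- As a by-product, we improve by a factor of two the threshold above which KEMLP is guaranteed to beat the main model.

## 2. Related Work

**Knowledge integration.** The framework and the quantities $\mu_{y,\mathcal D}$ and $v^2$ are due to Gürel et al. (2021). The closest precedent for our argument is in the same paper: the proof of their Theorem 2 compares the Bayes rule with an *unweighted* majority vote. We borrow that comparison. Our contribution is the choice of a *weighted* vote that yields their Theorem 1. Later work gives other guarantees for related reasoning layers (Yang et al., 2022; Kang et al., 2024; Li et al., 2025). We know of no proof of this theorem besides the original.

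**Weighted voting.** For conditionally independent voters, Li, Yu and Zhou (2013) give exponential error bounds for any fixed linear rule with nonnegative expected margin. The concentration step in our Lemma 1 is of this standard kind and rests on Hoeffding (1963). Berend and Kontorovich (2015) and Kontorovich and Avital (2024) estimate the optimal error when independence holds given the label alone. That assumption generally fails here.

**Robust testing.** Forming a likelihood ratio from selected members of an uncertainty class goes back to Huber (1965). He selects a least favorable pair, whereas we select the rates that reproduce $v^2$.

## 3. The KEMLP Framework

An example with label $y\in\{0,1\}$ is drawn from $\mathcal D\in\{\mathcal D_b,\mathcal D_a\}$, the benign or the adversarial distribution, chosen with probability $\pi_{\mathcal D}$. Both labels occur under both distributions. We write $\mathbb P$ for the mixture and $\mathbb P_{\mathcal D}$ for its components.

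**Models.** KEMLP observes a vector $s=(s_k)$ of bits. These are the outputs of a main model ($k=*$), permissive models ($k\in\mathcal I$) and preventative models ($k\in\mathcal J$). Unrestricted sums over $k$ include all three types.

**Knowledge Integration.** The factors $\mathbf 1\{o=s_*\}$, $\mathbf 1\{s_i\Rightarrow o\}$ and $\mathbf 1\{o\Rightarrow s_j\}$ define a log-linear model for an output bit $o$. Its log-odds are

$$b+w_*(2s_*-1)+\sum_{i\in\mathcal I}w_is_i-\sum_{j\in\mathcal J}w_j(1-s_j).$$

As the parameters $\mathbf w$ vary, this ranges over all affine functions of $s$.

**Inference.** KEMLP returns a most probable value of $o$, with ties broken arbitrarily. As in the original analysis, the parameters are assumed *optimal*, meaning that $\mathbb P[o=t\mid s,\mathbf w]=\mathbb P[y=t\mid s]$ for $t\in\{0,1\}$.

## 4. Theoretical Analysis

*Which vote should KEMLP be compared with?* We first state what any vote certifies, and then choose one. Complete proofs are in Appendix A.

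**Weighted Robust Accuracy.** We write $\mathcal A^{\rm KEMLP}$ and $\mathcal A^{\rm main}$ for the probabilities, under the mixture, that KEMLP and the main model predict $y$ correctly.

### 4.1 Weighted Robust Accuracy of KEMLP

**Modeling Assumptions.** Given $(y,\mathcal D)$, the bits $s_k$ are independent. The accuracy $\mathbb P_{\mathcal D}[s_*=y\mid y]$ of the main model does not depend on $y$.

**Truth Rates and False Rates.** These are defined as follows.

| Model | $\alpha_{k,\mathcal D}$ | $\epsilon_{k,\mathcal D}$ |
|---|---|---|
| $k=*$ | $\mathbb P_{\mathcal D}[s_*=y]$ | $1-\alpha_{*,\mathcal D}$ |
| $k\in\mathcal I$ | $\mathbb P_{\mathcal D}[s_k=1\mid y=1]$ | $\mathbb P_{\mathcal D}[s_k=1\mid y=0]$ |
| $k\in\mathcal J$ | $\mathbb P_{\mathcal D}[s_k=0\mid y=0]$ | $\mathbb P_{\mathcal D}[s_k=0\mid y=1]$ |

An underline denotes the minimum over $\mathcal D$, and an overline the maximum. We take all rates in $(0,1)$ so that the logarithms below are finite; Remark 1 covers the boundary. Let $x_+=\max(x,0)$.

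**Lemma 1 (Comparison with a fixed vote).** *Let $G(s)=b+\sum_k g_k(s_k)$, where $b\in\mathbb R$ and $g_k:\{0,1\}\to\mathbb R$, and suppose that $V:=\sum_k(g_k(1)-g_k(0))^2>0$. If $\mathbb E_{\mathcal D}[(2y-1)G(s)\mid y]\ge m_{y,\mathcal D}$ for all $y$ and $\mathcal D$, then*

$$\mathcal A^{\rm KEMLP}\ge 1-\mathbb E_{y,\mathcal D}\big[\exp\big(-2(m_{y,\mathcal D})_+^2/V\big)\big].$$

*Proof Sketch.* KEMLP errs no more often than the rule $\mathbf 1\{G>0\}$. Given $(y,\mathcal D)$, the terms of $G$ are independent, so Hoeffding's inequality applies. See Appendix A.1.

### 4.2 Convergence of $\mathcal A^{\rm KEMLP}$

To state the bound, put

$$
\begin{aligned}
A_{k,\mathcal D}&=\alpha_{k,\mathcal D}\log\frac{\underline\alpha_k}{\overline\epsilon_k}+(1-\alpha_{k,\mathcal D})\log\frac{1-\overline\alpha_k}{1-\underline\epsilon_k},\\
B_{k,\mathcal D}&=\epsilon_{k,\mathcal D}\log\frac{\underline\epsilon_k}{\overline\alpha_k}+(1-\epsilon_{k,\mathcal D})\log\frac{1-\overline\epsilon_k}{1-\underline\alpha_k}.
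\end{aligned}
$$

The quantities that Gürel et al. call $\mu_{d_{*,\mathcal D}}$, $\mu_{d_{\mathcal I,\mathcal D}}$ and $\mu_{d_{\mathcal J,\mathcal D}}$ are

$$\mu_{*,\mathcal D}=A_{*,\mathcal D},\qquad
\mu_{\mathcal I,\mathcal D}=\sum_{i\in\mathcal I}A_{i,\mathcal D}+\sum_{j\in\mathcal J}B_{j,\mathcal D},\qquad
\mu_{\mathcal J,\mathcal D}=\sum_{j\in\mathcal J}A_{j,\mathcal D}+\sum_{i\in\mathcal I}B_{i,\mathcal D}.$$

With $r=\log(\mathbb P[y=1]/\mathbb P[y=0])$, their margin and variance proxy are

$$\mu_{y,\mathcal D}=\mu_{*,\mathcal D}+y\,\mu_{\mathcal I,\mathcal D}+(1-y)\,\mu_{\mathcal J,\mathcal D}+(2y-1)r,\qquad v^2=\sum_k c_k^2,$$

where

$$c_*=2\log\frac{\overline\alpha_*}{1-\underline\alpha_*},\qquad
c_k=\log\frac{\overline\alpha_k(1-\underline\epsilon_k)}{\underline\epsilon_k(1-\overline\alpha_k)}\quad(k\in\mathcal I\cup\mathcal J).$$

We assume $v^2>0$, so that the bound is defined.

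**Theorem 1 (Convergence of $\mathcal A^{\rm KEMLP}$).** *Under the modeling assumptions,*

$$\mathcal A^{\rm KEMLP}\ge 1-\mathbb E_{y,\mathcal D}\big[\exp\big(-2(\mu_{y,\mathcal D})_+^2/v^2\big)\big].\tag{1}$$

*In particular, if $\mu_{y,\mathcal D}\ge0$ for all $y$ and $\mathcal D$, then*

$$\mathcal A^{\rm KEMLP}\ge 1-\mathbb E_{y,\mathcal D}\big[\exp\big(-2\mu_{y,\mathcal D}^2/v^2\big)\big].\tag{2}$$

*Proof Sketch.* Form a naive Bayes vote from likelihoods that lie between their benign and adversarial values. Lowering each numerator and raising each denominator shows that its expected margin is at least $\mu_{y,\mathcal D}$. Suitable endpoints make its weights exactly $c_k$, and Lemma 1 applies. See Appendix A.2.

**Discussion.** Inequality (2) is the published bound. Two points of comparison deserve mention.

*The sign condition.* The printed theorem asserts (2) under the hypothesis

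$$\mu_{\mathcal I,\mathcal D}>0\quad\text{and}\quad\mu_{\mathcal J,\mathcal D}>0\qquad\text{for both }\mathcal D.\tag{3}$$

Its proof, however, assumes $\mu_{y,\mathcal D}>0$ at the concentration step (Gürel et al., 2021, Appendix A.4). This follows from (3) if, for example, the classes are balanced and $\mu_{*,\mathcal D}\ge0$. It does not follow in general, and Section 5 shows that (3) alone does not imply (2). Theorem 1 covers every case that the original argument addresses.

*The constant.* The original proof establishes $w_*\le\log\frac{\overline\alpha_*}{1-\overline\alpha_*}$, but obtains $v^2$ by using the stronger inequality $w_*\le c_*/2$, which can fail. Take balanced classes under both distributions, equal mixture weights, and main accuracies $0.9$ and $0.6$. Their formula for $w_*$ then gives $\log3$, whereas $c_*/2=\log\frac94$. Our proof needs no bound on $w_*$.

One may also keep hypothesis (3) and adjust the conclusion, by leaving the prior and the main model out of the comparison vote.

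**Corollary 1 (Auxiliary models only).** *If (3) holds, then*

$$\mathcal A^{\rm KEMLP}\ge 1-\mathbb E_{y,\mathcal D}\Big[\exp\Big(-\frac{2\big(y\,\mu_{\mathcal I,\mathcal D}+(1-y)\,\mu_{\mathcal J,\mathcal D}\big)^2}{v^2-c_*^2}\Big)\Big].$$

The qualitative conclusion of the original theorem therefore stands. If the $c_k$ are bounded and the quantities in (3) grow linearly with the number of models, the error decays exponentially.

### 4.3 Comparing $\mathcal A^{\rm KEMLP}$ and $\mathcal A^{\rm main}$

**Theorem 2 (Improvement over the main model).** *Let $|\mathcal I|=|\mathcal J|=n$, and set*

$$\gamma_{\mathcal D}=\frac1{n+1}\min_{(\mathcal K,\mathcal K')\in\{(\mathcal I,\mathcal J),(\mathcal J,\mathcal I)\}}\Big\{\alpha_{*,\mathcal D}-\frac12+\sum_{k\in\mathcal K}\alpha_{k,\mathcal D}-\sum_{k\in\mathcal K'}\epsilon_{k,\mathcal D}\Big\}.$$

*If $\gamma_{\mathcal D}>\sqrt{\frac1{n+1}\log\frac1{1-\mathcal A^{\rm main}}}$ for both $\mathcal D$, then $\mathcal A^{\rm KEMLP}>\mathcal A^{\rm main}$.*

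*Proof Sketch.* Apply Lemma 1 to the unweighted majority vote. See Appendix A.4.

**Discussion.** Theorem 2 of Gürel et al. has $\frac4{n+1}$ under the square root. The vote is theirs, and the gain comes only from using Hoeffding's inequality in place of a multiplicative Chernoff bound.

## 5. Evaluation on Two Counterexamples

We now show that (3) does not imply (2). Either class imbalance or an unreliable main model can cause the failure.

### 5.1 Setup

Let $L=\log2$ and $\pi_{\mathcal D_a}=\pi_{\mathcal D_b}=\frac12$, and let $y$ be independent of $\mathcal D$. Use one permissive model $i$ and one preventative model $j$, each with $\alpha=\frac23$ and $\epsilon=\frac13$ under both distributions. Then $c_i=c_j=2L$ and $\mu_{\mathcal I,\mathcal D}=\mu_{\mathcal J,\mathcal D}=\frac23L$, so (3) holds. In both instances below the posterior log-odds are affine in $s$, so optimal parameters exist.

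### 5.2 Results

**Imbalanced classes.** Let $\alpha_{*,\mathcal D}=\frac23$ for both $\mathcal D$, and let $\mathbb P[y=0]=\frac1{129}$, so that $r=7L$. The posterior log-odds are $7L+L\sum_k(2s_k-1)\ge4L$. Hence KEMLP always predicts $1$, and its error is $\frac1{129}$.

Here $\mu_{1,\mathcal D}=8L$, $\mu_{0,\mathcal D}=-6L$ and $v^2=12L^2$. Inequality (2) would bound the error by $e^{-6}<\frac1{400}$, which is false.

**An unreliable main model.** Let the classes be balanced, with $\alpha_{*,\mathcal D_b}=\frac89$ and $\alpha_{*,\mathcal D_a}=\frac19$. Under the mixture, $s_*$ is a fair coin independent of $(y,s_i,s_j)$. The posterior log-odds are $2L(s_i+s_j-1)$, and the error is $\frac19+\frac12\cdot\frac49=\frac13$.

Here $\mu_{*,\mathcal D}=-3L$ and $c_*=0$, so $\mu_{y,\mathcal D}=-\frac73L$ and $v^2=8L^2$. Inequality (2) would bound the error by $e^{-49/36}<0.26$, which is again false.

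## 6. Discussions and Future Work

We used optimality only to say that KEMLP is at least as accurate as every fixed affine vote. This matters because the posterior log-odds of a mixture need not be affine. The original construction accommodates this by letting a weight depend on the outputs of other models. Our bounds hold under that reading. They also hold for the most accurate constant weights, whether or not these reproduce the posterior. Neither our analysis nor the original covers weights fitted by maximum likelihood on a finite sample.

## A. Proofs

### A.1 Proof of Lemma 1

Put $T=(2y-1)G(s)$. For each $s$, KEMLP chooses a label of largest posterior probability, so no function of $s$ has smaller error. The rule $\mathbf 1\{G>0\}$ errs only when $T\le0$. Therefore

$$1-\mathcal A^{\rm KEMLP}\le\mathbb P[T\le0]=\mathbb E_{y,\mathcal D}\big[\mathbb P_{\mathcal D}[T\le0\mid y]\big].$$

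The rest is Hoeffding's argument, which we include for completeness. If $X$ takes two values at distance $c$, then $\psi(\lambda)=\log\mathbb E e^{-\lambda(X-\mathbb EX)}$ satisfies $\psi(0)=\psi'(0)=0$. Moreover $\psi''(\lambda)$ is the variance of a law on the same two values, so it is at most $c^2/4$. Thus $\psi(\lambda)\le\lambda^2c^2/8$. By conditional independence, for every $\lambda\ge0$,

$$\mathbb P_{\mathcal D}[T\le0\mid y]\le\mathbb E_{\mathcal D}[e^{-\lambda T}\mid y]\le\exp\big(-\lambda m_{y,\mathcal D}+\lambda^2V/8\big).$$

Take $\lambda=4(m_{y,\mathcal D})_+/V$. ∎

### A.2 Proof of Theorem 1

Write $p_{k,\mathcal D}(t\mid y)=\mathbb P_{\mathcal D}[s_k=t\mid y]$. For an auxiliary model, let $q_k(t\mid y)$ be the value this probability would have with truth rate $\overline\alpha_k$ and false rate $\underline\epsilon_k$. For the main model, let $q_*(t\mid y)$ equal $\overline\alpha_*$ if $t=y$ and $1-\underline\alpha_*$ otherwise; these two numbers need not sum to one. Each value $q_k(t\mid y)$ equals $p_{k,\mathcal D}(t\mid y)$ for some $\mathcal D$, so

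$$\underline p_k(t\mid y)\le q_k(t\mid y)\le\overline p_k(t\mid y).\tag{4}$$

We apply Lemma 1 to

$$G(s)=r+\sum_kg_k(s_k),\qquad g_k(t)=\log\frac{q_k(t\mid1)}{q_k(t\mid0)}.$$

**Weights.** Substituting the values of $q_k$ gives, for every $k$,

$$g_k(1)-g_k(0)=\log\frac{q_k(1\mid1)\,q_k(0\mid0)}{q_k(1\mid0)\,q_k(0\mid1)}=c_k.$$

Hence $V=v^2$.

**Margin.** Since $(2y-1)g_k(t)=\log\frac{q_k(t\mid y)}{q_k(t\mid1-y)}$, inequality (4) gives

$$\mathbb E_{\mathcal D}[(2y-1)g_k(s_k)\mid y]\ \ge\sum_{t\in\{0,1\}}p_{k,\mathcal D}(t\mid y)\log\frac{\underline p_k(t\mid y)}{\overline p_k(t\mid1-y)}.\tag{5}$$

By the definition of the rates, the right side is $A_{k,\mathcal D}$ if $k=*$, if $k\in\mathcal I$ and $y=1$, or if $k\in\mathcal J$ and $y=0$. Otherwise it is $B_{k,\mathcal D}$. Summing over $k$ and adding $(2y-1)r$ yields

$$\mathbb E_{\mathcal D}[(2y-1)G(s)\mid y]\ge\mu_{y,\mathcal D}.$$

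Lemma 1 now gives (1), and (2) is a special case. ∎

**Remark 1 (Boundary rates).** The proof needs only that every $q_k(t\mid y)$ is positive, which holds whenever all the $c_k$ are defined and finite. Subject to this, rates may equal $0$ or $1$, with the conventions $\log0=-\infty$ and $0\log0=0$.

### A.3 Proof of Corollary 1

Take $G=\sum_{k\ne*}g_k(s_k)$ with the same $g_k$, so that $V=v^2-c_*^2$. By (5), the expected margin is at least $y\,\mu_{\mathcal I,\mathcal D}+(1-y)\,\mu_{\mathcal J,\mathcal D}$. By (3), this is positive for both labels, so $G$ is not constant and $V>0$. Apply Lemma 1. ∎

### A.4 Proof of Theorem 2

Take $G=\sum_k(s_k-\frac12)$, so that $V=2n+1$. Its expected margins for $y=1$ and $y=0$ are the two expressions in the minimum defining $\gamma_{\mathcal D}$. Both are at least $(n+1)\gamma_{\mathcal D}>0$. Lemma 1 and the hypothesis give

$$1-\mathcal A^{\rm KEMLP}\le\mathbb E_{y,\mathcal D}\Big[\exp\Big(-\frac{2(n+1)^2\gamma_{\mathcal D}^2}{2n+1}\Big)\Big]\le\max_{\mathcal D}e^{-(n+1)\gamma_{\mathcal D}^2}<1-\mathcal A^{\rm main}.\qquad∎$$
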